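# When Does Variance Weighting Help? Off-Policy Evaluation in Linear MDPs with Spread Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy evaluation (OPE) in time-inhomogeneous linear Markov decision processes (MDPs), and ask how much is gained by weighting the regression with the conditional variance of the value function. We show that the answer is governed by an exponent $\gamma\in(0,1]$ that measures the mass of the logged features near the boundary of the feature set. Log-concave features have $\gamma=1$. Over $H$ stages, weighting lowers the variance by a factor of at most $\tilde O(H^{2-2\gamma})$, and this exponent is attained. The same $\gamma$ limits the memory of the MDP: a target policy with concentrability $C$ has effective horizon $T=\min\{H,C^{1/\gamma}\}$, up to a logarithm. We prove that the minimax mean squared error from $K$ trajectories is $\tilde\Theta(HT\min\{T,C\}/K)$. For fixed $C$ this is linear in $H$, although no mixing is assumed. Unweighted Fitted Q-Iteration attains this rate for all $H$ and $C$ exactly when $\gamma=1$. In the remaining cases a new estimator attains it without estimating any variance.

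## 1 Introduction

Offline reinforcement learning works from logged data instead of interaction. Its most basic task is OPE: estimating the value of a target policy $\pi$ from $K$ trajectories of a behavior policy $\bar\pi$. For linear MDPs [22, 12], Duan and Wang [8] analyzed least-squares Fitted Q-Iteration (`FQI-OPE`). Min et al. [19] proposed `VA-OPE`, which divides each squared Bellman residual by an estimate of the conditional variance of the next value. This replaces the feature covariance $\Sigma_h$ in the error bound by a variance-weighted matrix $\Lambda_h$, and can improve the bound on the squared error by a factor of order $H^2$.

`VA-OPE` can estimate the variance because the first two conditional moments of the next value are linear in the features. This fact is also a restriction. In ordinary heteroscedastic regression, the noise variance may be any function of the covariates. In a linear MDP it is a linear function minus the square of another, and it must remain nonnegative. We therefore ask:

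*Given the distribution of the logged features, how uneven and how large can the conditional variance be?*

Its unevenness decides how much weighting can gain, and its size decides how the error grows with the horizon. We answer both questions in terms of a small-ball exponent $\gamma$ of the features (Assumption 2.2). Our contributions are as follows.

- **The gain from weighting.** The variance of `FQI-OPE` exceeds the variance-aware benchmark by at most $\tilde O(H^{2-2\gamma})$, and the exponent is sharp. When $\gamma=1$ and rewards are noiseless, `FQI-OPE` is locally minimax optimal among all estimators at every instance, up to logarithms. For this class, this settles the question of an instance-dependent lower bound left open in [19].
- **Coverage forces mixing.** With log-concave features, the current state-action pair explains at most one third of the variance of any function of the next state. The constant is sharp and holds in every dimension. More generally, a policy with concentrability $C$ has effective horizon $\tilde O(C^{1/\gamma})$.
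- **The minimax rate.** The minimax mean squared error is $\tilde\Theta(HT\min\{T,C\}/K)$, once $K$ exceeds a threshold that depends on $H$ only logarithmically. The best variances implied by earlier analyses under the same assumptions are of order $\min\{CH^2,H^3\}/K$, up to logarithms [23, 13, 11]. Our rate is smaller by a factor $H/C^{1/\gamma}$ whenever $C\le H^\gamma$.

**Notation.** We write $x=(s,a)$, $q[g]=\int g\,dq$ and $\|\mathbf u\|_{A}^2=\mathbf u^\top A\mathbf u$. The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on the parameters $L,\gamma$ of Assumption 2.2. In a hypothesis on $K$, the constant is taken sufficiently large. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ also hide powers of $\log(edHKC)$.

## 2 Preliminaries

### 2.1 Markov Decision Processes

Consider an episodic MDP with horizon $H$, initial distribution $\xi_1$, mean rewards $r_h\in[0,1]$ and transitions $\mathbb P_h$. Let $Q_h$ and $V_h$ be the value functions of $\pi$, with $V_{H+1}=0$. For bounded $f$, let $\mathbb P_hf(x)$ and $\mathbb V_hf(x)$ be the mean and variance of $f(s')$ under $s'\sim\mathbb P_h(\cdot|x)$. If $x\sim q$, we denote the law of $s'$ by $q\mathbb P_h$.

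**Assumption 2.1 (Linear MDP).** For a known bounded map $\phi$ into $\mathbb R^d$, we have $\mathbb P_h(\cdot|x)=\langle\phi(x),\mu_h(\cdot)\rangle$, where $\mu_h$ is a vector of finite signed measures, and $r_h$ is linear in $\phi$. Observed rewards carry bounded independent noise with mean zero and variance at most $\sigma_r^2\le1$.

Let $\mathcal L$ be the space of functions $\langle\phi(\cdot),\theta\rangle$, and let $\mathcal L_+$ consist of those that are nonnegative everywhere. Then $\mathbb P_hf\in\mathcal L$ for every bounded $f$. In particular, $1=\langle\phi,\mathbf e\rangle$ for some $\mathbf e$.

### 2.2 Off-policy Evaluation

We observe $K$ independent trajectories $(x_{k,h},r_{k,h})_{h\le H}$ of $\bar\pi$. Knowing $\pi$ and $\xi_1$, we estimate $v^\pi=\xi_1[V_1]$. Let $\nu_h$ and $\rho_h$ be the laws of $x_h$ under $\bar\pi$ and $\pi$. Following [19], put
$$\mathbf v_h=\rho_h[\phi],\quad \Sigma_h=\nu_h[\phi\phi^\top],\quad \sigma_h^2=\max\{1,\mathbb V_hV_{h+1}\}+1,\quad \Lambda_h=\nu_h[\sigma_h^{-2}\phi\phi^\top].$$
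We assume throughout that $\Sigma_h\succ0$. With $\Omega_h=\nu_h[\sigma_h^2\phi\phi^\top]$, the variance proxies of unweighted and weighted regression are
$$\mathcal V_{\rm FQI}=\sum_h\mathbf v_h^\top\Sigma_h^{-1}\Omega_h\Sigma_h^{-1}\mathbf v_h,\qquad \mathcal V_{\rm VA}=\sum_h\|\mathbf v_h\|_{\Lambda_h^{-1}}^2.$$
The leading term of the error bound in [19] is at least $\sqrt{\mathcal V_{\rm VA}/K}$. The Gauss–Markov theorem gives
$$\|\mathbf v\|^2_{\Lambda_h^{-1}}=\min\{\nu_h[w^2\sigma_h^2]:\nu_h[w\phi]=\mathbf v\}.\tag{1}$$
Hence $\mathcal V_{\rm VA}\le\mathcal V_{\rm FQI}$, while the range of $\sigma_h^2$ gives $\mathcal V_{\rm FQI}\le H^2\mathcal V_{\rm VA}$.

Our main assumption concerns only the law of the logged features.

**Assumption 2.2 (Spread features).** There are $L\ge1$ and $\gamma\in(0,1]$ such that, for every $h$:

(a) $\|u\|_{L^p(\nu_h)}\le Lp\|u\|_{L^2(\nu_h)}$ for all $u\in\mathcal L$ and $p\ge2$;

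(b) $\nu_h(\ell\le t\,\nu_h[\ell])\le Lt^\gamma$ for all nonzero $\ell\in\mathcal L_+$ and $t>0$.

Part (a) is a subexponential tail condition. Part (b) limits the mass near the supporting hyperplanes of the feature set. Tabular features violate it, since all their mass lies on vertices.

**Assumption 2.3 (Concentrability).** $\rho_h\le C\nu_h$ for every $h$.

**Proposition 2.4.** *Assumption 2.2 holds, with $L$ independent of $d$, in each of these cases.*

1. *The law of $\phi$ under $\nu_h$ is log-concave, with $\gamma=1$.*
2. *That law is Dirichlet with all parameters at least $\gamma$.*
3. *That law has a density in $[1/b,b]$ with respect to a law from case 1 or 2, with the same $\gamma$ and with $L$ depending on $b$.*

Thus $\gamma=1$ whenever the features have a density bounded above and below on a convex set. Dirichlet features are a model of soft state aggregation, and they approach tabular features as their parameters tend to zero.

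## 3 Algorithm

### 3.1 Regression as Reweighting

Write $\phi_{k,h}=\phi(x_{k,h})$, $\hat\nu_h[wg]=K^{-1}\sum_kw_kg(x_{k,h})$ and $\hat\Sigma_h=\hat\nu_h[\phi\phi^\top]$. Unregularized `FQI-OPE` can be run forward in time [8, 15]. It gives each sample a weight, matches the estimated mean feature of $\pi$, and outputs the weighted rewards.

Matching the mean feature removes the bias, but the weights may fall on noisy samples that $\pi$ avoids. The moment representation of [19] suggests a remedy. For every $f$ there are $\beta,\theta$ with
$$\mathbb V_hf=\langle\phi,\beta\rangle\langle\phi,\mathbf e\rangle-\langle\phi,\theta\rangle^2 .$$
This is a quadratic form in $\phi$. Weights that reproduce $\rho_h[\phi\phi^\top]$ therefore reproduce $\rho_h[\mathbb V_hf]$ for all $f$ at once.

### 3.2 The Proposed Algorithm

Let $\|A\|_h=\|\hat\Sigma_h^{-1/2}A\hat\Sigma_h^{-1/2}\|_F$.

**Algorithm 1 (Moment-Matched OPE, `MM-OPE`).** The input includes a cap $U\ge0$. Set $\hat\rho_1=\rho_1$. For $h=1,\dots,H$:

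1. Return $0$ if $\hat\Sigma_h$ is singular. Otherwise put $\hat{\mathbf v}_h=\hat\rho_h[\phi]$ and $\hat M_h=\hat\rho_h[\phi\phi^\top]$.
2. Let $\omega_h$ be the minimum-norm minimizer of $\|\hat\nu_h[\omega\phi\phi^\top]-\hat M_h\|_h$ over $\omega\in[0,U]^K$.
3. Put $w_{k,h}=\omega_{k,h}+\phi_{k,h}^\top\hat\Sigma_h^{-1}(\hat{\mathbf v}_h-\hat\nu_h[\omega_h\phi])$.
4. If $h<H$, define $\hat\rho_{h+1}[g]=K^{-1}\sum_kw_{k,h}\int g(s_{k,h+1},a)\,\pi_{h+1}(da|s_{k,h+1})$.

Output $\hat v$, the projection of $\tilde v=K^{-1}\sum_{h,k}w_{k,h}r_{k,h}$ onto $[0,H]$.

Step 2 is a box-constrained least-squares problem. The weights do not depend on the rewards, and the data are not split. For $U=0$ the algorithm is unregularized `FQI-OPE` with a clipped output.

## 4 Theoretical Results

Two summaries of the variance appear in our results:
$$S_h=\operatorname{Var}_{\nu_h\mathbb P_h}(V_{h+1}),\qquad D_h=\rho_h[\mathbb V_hV_{h+1}].$$
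The first is the marginal variance of the next value in the data. The second is the average conditional variance under $\pi$. We also set
$$T=\min\{H,C^{1/\gamma}\},\qquad\Gamma=6L\log(eC),\qquad T_0=64L^2\Gamma(4LC)^{1/\gamma}.$$

### 4.1 The Gain from Weighting

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, for all $h$ and $\mathbf v$,*
$$\frac{(1+S_h)^\gamma}{\log^3(e+S_h)}\|\mathbf v\|^2_{\Sigma_h^{-1}}\lesssim\|\mathbf v\|^2_{\Lambda_h^{-1}}\le\mathbf v^\top\Sigma_h^{-1}\Omega_h\Sigma_h^{-1}\mathbf v\lesssim(1+S_h)\|\mathbf v\|^2_{\Sigma_h^{-1}}.$$
*Hence $\mathcal V_{\rm FQI}\lesssim H^{2-2\gamma}\log^3(eH)\,\mathcal V_{\rm VA}$. For every $H\ge2$ and $\gamma$, some instance with $d=2$ and $L=1$ has $\mathcal V_{\rm FQI}\gtrsim H^{2-2\gamma}\mathcal V_{\rm VA}$.*

For $\gamma=1$, the matrix $\Lambda_h$ is thus equivalent to the multiple $\Sigma_h/(1+S_h)$, up to logarithms, whatever the MDP and the target policy.

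### 4.2 The Effective Horizon

**Theorem 4.2.** *Under Assumption 2.1, let $q$ be a distribution under which $\phi$ is log-concave. Then every bounded $f$ satisfies*
$$\operatorname{Var}_q(\mathbb P_hf)\le\tfrac13\operatorname{Var}_{q\mathbb P_h}(f).$$
*The constant $1/3$ cannot be improved.*

Suppose a policy has log-concave features at every stage. Iterating the theorem gives $|\operatorname{Cov}(r_h,r_j)|\le 3^{-|h-j|/2}/4$, so $\sum_hr_h(x_h)$ has variance at most $(2+\sqrt3)H/4<H$. Linearity of the first moment alone would not suffice: a Gaussian autoregression has log-concave features and correlations arbitrarily close to one.

The next result places the distributional assumption on the data only.

**Theorem 4.3.** *Under Assumptions 2.1–2.3, every bounded $f$ satisfies*
$$\max\{\operatorname{Var}_{\nu_h\mathbb P_h}(f),\ \operatorname{Var}_{\rho_h\mathbb P_h}(f)\}\le T_0\,\rho_h[\mathbb V_hf].\tag{2}$$
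*Moreover,*
$$\sum_hD_h\le2H\min\{H,T_0\},\qquad\sum_hS_h\le2H\min\{H,T_0\}^2.$$

The usual bounds on these sums are $H^2$ and $H^3$. To remember its past for long, a policy must use features near the boundary. The data have little mass there, so such a policy has large concentrability. The proof uses Assumption 2.2(b) only at $t=(4LC)^{-1/\gamma}$, so atoms of small mass on the boundary do no harm.

### 4.3 OPE Error Bounds

Let $B=64eL^3\log(edKH)$ and $R=\max_h\sup_x\|\phi(x)\|^2_{\Sigma_h^{-1}}$.

**Theorem 4.4.** *Suppose Assumptions 2.1–2.3 hold.*

*(a) If $U=0$ and $K\gtrsim dBT_0\Gamma^4$, then*
$$\mathbb E(\hat v-v^\pi)^2\le\frac8K\sum_h(\sigma_r^2+BS_h)\|\mathbf v_h\|^2_{\Sigma_h^{-1}}+\frac1{K^2}=\tilde O\Big(\frac{HT^2}K\Big).$$
*The inequality also holds without Assumption 2.3, provided $K\gtrsim BHR^2$.*

*(b) If $U=C$ and $K\gtrsim Cd^2\Gamma^4(BT_0)^3$, then*
$$\mathbb E(\hat v-v^\pi)^2\le\frac{8C}K\sum_h(1+D_h)+\frac1{K^2}=\tilde O\Big(\frac{CHT}K\Big).$$

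**Theorem 4.5.** *Let $H\ge2$, $K\ge C\ge8$ and $\gamma\in(0,1]$. There are two instances that differ only in their transitions and satisfy Assumptions 2.1–2.3 with $d=2$, $L=1$ and $\sigma_r=0$, such that every estimator has*
$$\mathbb E(\hat v-v^\pi)^2\gtrsim\frac{HT\min\{T,C\}}{K\log(eT)}$$
*on one of them. The first instance does not depend on $K$, and on it `FQI-OPE` has $\liminf_{K\to\infty}K\,\mathbb E(\hat v-v^\pi)^2\gtrsim HT^2$.*

**Corollary 4.6.** *Let $H,d\ge2$, $C\ge8$ and $K\ge\tilde\Omega(d^2C^{1+3/\gamma})$. Over instances of dimension at most $d$ satisfying Assumptions 2.1–2.3, the minimax mean squared error is $\tilde\Theta(HT\min\{T,C\}/K)$.*

The table lists the worst-case mean squared error multiplied by $K$, for large $K$ and up to logarithms.

| Regime | Earlier upper bounds | `FQI-OPE` | Minimax |
|---|---|---|---|
| $C\le H^\gamma$ | $CH^2$ | $HC^{2/\gamma}$ | $HC^{1+1/\gamma}$ |
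| $H^\gamma\le C\le H$ | $CH^2$ | $H^3$ | $CH^2$ |
| $C\ge H$ | $H^3$ | $H^3$ | $H^3$ |

Taking $w=d\rho_h/d\nu_h$ in (1) gives $\mathcal V_{\rm VA}\le C\sum_h(2+D_h)$. Together with Theorems 4.1 and 4.3 and Lemma A.1(iii) below, this shows that $\mathcal V_{\rm VA}$ is at most of the minimax order in all three regimes.

For $\gamma=1$ there is also a lower bound at every instance. Put $\mathcal V_\star=\sum_hS_h\|\mathbf v_h\|^2_{\Sigma_h^{-1}}$.

**Theorem 4.7.** *Fix an instance $M$ satisfying Assumptions 2.1 and 2.2 with $\gamma=1$ and $\mathcal V_\star>0$. For all large $K$ there are linear MDPs $M^\pm$ with the features and rewards of $M$, and with transitions within $O(K^{-1/2})$ of those of $M$ in total variation, such that:*

1. *every estimator has mean squared error $\gtrsim\mathcal V_\star/(K\log^3K)$ on one of $M^\pm$;*
2. *if $\sigma_r=0$, then `FQI-OPE` has mean squared error $\lesssim\mathcal V_\star\log K/K$ on $M$ and on both $M^\pm$.*

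On such data, neither weighting nor a model of the whole transition law can improve on plain regression by more than logarithmic factors.

### 4.4 Overview of the Proof Technique

The variance is not linear in $\phi$, so Assumption 2.2 does not apply to it directly. The following lemma bounds it by linear functions, with no loss in the dimension.

**Lemma 4.8.** *Let $f$ be bounded, let $q$ be any distribution, and put $S=\operatorname{Var}_{q\mathbb P_h}(f)$. There are $\ell_+,\ell_-,\ell_0\in\mathcal L_+$ with*
$$\min\{\ell_+,\ell_-\}\le\mathbb V_hf\le\ell_0,\qquad q[\ell_\pm]\ge S/2,\qquad q[\ell_0]=S.$$

*Proof.* Take $\ell_0=\mathbb P_h(f-\bar f)^2$, where $\bar f=q\mathbb P_h[f]$. Take $\ell_+=\mathbb P_h(f-t)_+^2$ and $\ell_-=\mathbb P_h(t-f)_+^2$. By continuity, some $t$ makes $q[\ell_+]=q[\ell_-]$, and their sum is $q\mathbb P_h[(f-t)^2]\ge S$.

If $\mathbb P_hf(x)\le t$, then $(f-t)_+\le|f-\mathbb P_hf(x)|$, so $\ell_+(x)\le\mathbb V_hf(x)$. Otherwise $\ell_-(x)\le\mathbb V_hf(x)$ in the same way. ∎

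The conditional variance can therefore be much smaller than the marginal variance only near one of two hyperplanes. Integrating this statement under $\nu_h$ gives Theorem 4.1, and integrating it under $\rho_h$ gives (2). Inequality (2) also bounds the total noise that Algorithm 1 accumulates in $\hat\rho_h$, which removes the horizon from the sample-size conditions.

## 5 A Synthetic Example

One family of instances gives all the worst-case lower bounds. Its parameters are $\beta\in[\gamma,1]$, $\tau\in[1,H]$, $\eta\in\{0,1/\tau\}$ and $0\le\epsilon\le\eta/2$.

The states are $\pm1$, with $\xi_1$ uniform, and the actions are $a\in[-1,1]$. We set
$$\phi(s,a)=(1,a),\qquad r_h=(1+a)/2,\qquad\mathbb E[s'|s,a]=(1-\eta)a+\epsilon,$$
with noiseless rewards. Let $Z\in[0,1]$ satisfy $\Pr(Z\le z)=z^\beta$. The behavior policy plays $\pm(1-Z)$ with an independent uniform sign. In state $s$, the target policy plays $s(1-Z')$, where $Z'$ has the law of $Z$ given $Z\le1/\tau$. It thus tries to stay in its current state.

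**Lemma 5.1.** *Let $H\ge2$. These instances satisfy Assumption 2.2 with $L=1$ and Assumption 2.3 with constant $8\tau^\beta$. Moreover, $V_{h+1}(s)=c_h+g_hs$, where $0\le g_h\le H$ does not depend on $\epsilon$, and*
$$v^\pi=\frac H2+\epsilon\sum_hg_h,\qquad\sum_hg_h\ge\frac{H\tau}{96}.$$

With $\beta=1$, $\eta=0$ and $f(s)=s$, the two variances in Theorem 4.2 are $1/3$ and $1$. This proves the sharpness claimed there.

## 6 Related Work

**Off-policy evaluation.** The efficient variance $\sum_h\nu_h[(d\rho_h/d\nu_h)^2\,\mathbb V_hV_{h+1}]$ for tabular and nonparametric models [23, 13] is at most $CH^2$ by the law of total variance. For linear features, finite-sample bounds are given in [8, 19, 15], and coverage is studied in [1]. The limit law of FQI in [11] has variance of order $H^3$ in the worst case under bounded feature coverage. Duan and Wainwright [9] relate the horizon to mixing properties that are assumed, whereas we derive mixing from the features. Variance weighting is also used for online and offline policy optimization [25, 24].

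Algorithm 1 belongs to the recursive reweighting framework of Li and Jiang [15], and the telescoping identity (3) below is theirs. The addition here is to match second moments with bounded nonnegative weights.

**Geometry of linear models.** Lee and Oh [14] showed that the linear MDP assumption ties the dimension to the number of reachable states. The worst-case inefficiency of least squares under unrestricted variances is classical [3], as is the use of small-ball conditions in regression [18]. Our proof of Theorem 4.2 uses the localization method [16, 10]. Its one-dimensional step sharpens the Bhatia–Davis inequality [2] for log-concave laws, through an elementary bound on the Langevin function for which we claim no novelty.

## 7 Conclusion and Future Work

In a linear MDP, the mass of the logged features near the boundary controls both the gain from variance weighting and the effective horizon. For spread features we determined both, together with the minimax error, up to logarithms.

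Several questions remain. We have not optimized the logarithms or the sample size required by `MM-OPE`, which also needs a bound on $C$. Theorem 4.7 matches the upper bound only for noiseless rewards. The optimal instance-dependent error for $\gamma<1$ remains open.

## A Properties of Spread Features

We use the following standard facts [4, 5, 17]. Log-concavity of probability measures is preserved by linear maps, by conditioning on convex sets and by weak limits. A log-concave measure has a log-concave density on the affine hull of its support. Also, a nonzero real log-concave $Y$ satisfies $\|Y\|_p\le cp\|Y\|_2$ for $p\ge2$ and $\Pr(|Y|\le t\|Y\|_2)\le ct$, with $c$ universal [4, 7].

### A.1 Proof of Proposition 2.4

Case 1 follows from these facts. For case 3, a change of measure multiplies $L$ by at most $b^2$.

For case 2, write $\phi=Y/\bar Y$ with independent $Y_i\sim\mathrm{Gamma}(\alpha_i)$ and $\bar Y=\sum_iY_i$. Recall that $\bar Y$ is independent of $\phi$. Let $u=\langle c,\phi\rangle$ and $X=\langle c,Y\rangle=\bar Yu$.

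The variable $X-\mathbb EX$ is sub-gamma with variance factor $s^2=\sum_ic_i^2\alpha_i$ and scale $\max_i|c_i|\le s/\sqrt\gamma$. Hence $\|X\|_p\lesssim p\|X\|_2$ [6, Section 2.4]. Since $\|X\|_p=\|\bar Y\|_p\|u\|_p$ and $\|\bar Y\|_p\ge\|\bar Y\|_2$, part (a) follows.

If $u\in\mathcal L_+$, then all $c_i\ge0$. For $\theta=1/(2t\,\mathbb EX)$, Bernoulli's inequality gives
$$\Pr(X\le2t\,\mathbb EX)\le e\prod_i(1+\theta c_i)^{-\alpha_i}\le e\Big(1+\frac\theta\gamma\sum_ic_i\alpha_i\Big)^{-\gamma}\le2et^\gamma .$$
This event contains the intersection of the independent events $\{u\le t\,\mathbb Eu\}$ and $\{\bar Y\le2\,\mathbb E\bar Y\}$. The latter has probability at least $1/2$, which proves (b). ∎

### A.2 Consequences of the Assumptions

**Lemma A.1.** *Let $u\in\mathcal L$ and $\ell\in\mathcal L_+$. Unmarked norms are taken under $\nu_h$. Under Assumption 2.2:*

*(i) $\|u\|_2\le16L^2\|u\|_1$;*

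*(ii) $\nu_h(\ell>16eL^3p\,\nu_h[\ell])\le e^{-p}$ for $p\ge2$;*

*(iii) with Assumption 2.3, $\|u\|_{L^4(\rho_h)}\le\Gamma\|u\|_2$, so that $\|\mathbf v_h\|_{\Sigma_h^{-1}}\le\Gamma$ and $\rho_h[\ell]\le16L^2\Gamma\,\nu_h[\ell]$;*

*(iv) if $\nu_h[\ell]=1$ and $0<\tau\le1$, then $\nu_h[u^2/(\tau+\ell)]\lesssim\tau^{\gamma-1}\log^3(e/\tau)\,\nu_h[u^2]$.*

*Proof.* Part (i) follows from $\|u\|_2\le\|u\|_1^{1/3}\|u\|_4^{2/3}$ and $\|u\|_4\le4L\|u\|_2$. Part (ii) is Markov's inequality for $\ell^p$. For (iii), use $\|u\|_{L^4(\rho_h)}\le C^{1/p}\|u\|_p$ with $p=4\log(eC)$.

For (iv), first note that
$$J:=\nu_h\Big[\frac1{\tau+\ell}\Big]=\int_0^\infty\frac{\nu_h(\ell\le t)}{(\tau+t)^2}\,dt\le1+L\tau^{\gamma-1}\int_0^1\frac{dt}{\tau+t}\le2L\tau^{\gamma-1}\log\frac e\tau .$$
Hölder's inequality with $p=2\log(e/\tau)$ gives
$$\nu_h[u^2/(\tau+\ell)]\le\|u\|_{2p}^2\,\tau^{-1/p}J^{1-1/p}\le e(2Lp)^2\max\{1,J\}\,\|u\|_2^2.\qquad∎$$

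## B Proofs of the Variance Bounds

### B.1 Proof of Theorem 4.1

Apply Lemma 4.8 with $f=V_{h+1}$ and $q=\nu_h$, and let $u\in\mathcal L$. Since $\sigma_h^2\le2+\ell_0$,
$$\nu_h[\sigma_h^2u^2]\le2\|u\|_2^2+\|\ell_0\|_2\|u\|_4^2\lesssim(1+S_h)\|u\|_2^2 .$$
This proves the last inequality of the theorem. The middle one follows from (1).

If $S_h\le2$, the first inequality follows from $\Lambda_h\preceq\Sigma_h/2$. Otherwise put $\tau=2/S_h$ and $\tilde\ell_\pm=\ell_\pm/\nu_h[\ell_\pm]$. Then $\sigma_h^2\ge1+\min_\pm\tilde\ell_\pm/\tau$, so Lemma A.1(iv) gives
$$\nu_h[u^2/\sigma_h^2]\le\sum_\pm\tau\,\nu_h[u^2/(\tau+\tilde\ell_\pm)]\lesssim\tau^\gamma\log^3(e/\tau)\,\nu_h[u^2].$$
Inverting this bound on $\Lambda_h$ proves the first inequality. Finally, $S_h\le H^2$. Tightness is proved in Appendix D.2. ∎

### B.2 Proof of Theorem 4.2

Center $f$ under $q\mathbb P_h$, and put $m=\mathbb P_hf$ and $\ell=\mathbb P_hf^2$. The pair $(m,\ell)$ has a log-concave law on a compact convex set $\mathcal K\subset\{\ell\ge m^2\}$, and $m$ has mean zero. It suffices to prove $p[3m^2-\ell]\le0$ for every $p$ in the set $\mathcal P$ of log-concave laws on $\mathcal K$ with $p[m]=0$.

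**Step 1: reduction to a segment.** The set $\mathcal P$ is weakly compact. Among the maximizers of $p[3m^2-\ell]$, choose one with the largest $p[\ell]$.

Suppose its support is two-dimensional. Rotate a half-plane $A$ about an interior point of the support. The integral $p[m1_A]$ varies continuously and changes sign after half a turn, so it vanishes for some $A$. The conditional laws on $A$ and its complement then lie in $\mathcal P$. As $p$ is a mixture of the two, both are maximizers.

Their barycenters lie on opposite sides of a line, and both have $m=0$. One of them therefore has a larger mean of $\ell$ than $p$ does, a contradiction. So $p$ is supported on a segment.

**Step 2: reduction to one variable.** If $m$ is constant on the segment, then $m=0$ and the claim is clear. Otherwise $m$ has a log-concave density with support $[-a,b]$, where $a,b>0$, and $\ell$ is affine in $m$. Since $\ell\ge m^2$ at both endpoints, $p[\ell]\ge ab$.

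It remains to prove $p[m^2]\le ab/3$. After rescaling and reflecting, this says that a log-concave density $p$ on $[-1,1]$ with mean $y\ge0$ has variance at most $(1-y^2)/3$.

**Step 3: exponential densities.** Let $p_\theta\propto e^{\theta t}$, with $\theta\ge0$, be the density on $[-1,1]$ with mean $y$. The set $\{p\ge p_\theta\}$ is an interval with endpoints $t_1,t_2$. Hence $\int(t-t_1)(t-t_2)(p-p_\theta)\,dt\le0$, and the variance of $p$ is at most that of $p_\theta$. For $\theta=0$ the latter is $1/3$.

For $\theta>0$, the mean of $p_\theta$ is $\psi=\coth\theta-1/\theta$, and its variance is $\psi'=1-\psi^2-2\psi/\theta$. Put $F=3\psi-\theta(1-\psi^2)$. Direct computation gives
$$1-\psi^2-3\psi'=2F/\theta,\qquad(\theta^2F)'=2\theta^3\psi\psi'\ge0 .$$
Thus $F\ge0$, and $\psi'\le(1-\psi^2)/3$. ∎

### B.3 Proof of Theorem 4.3

Apply Lemma 4.8 with $q\in\{\nu_h,\rho_h\}$, and assume $S>0$. In both cases $\nu_h[\ell_\pm]\ge S/(32L^2\Gamma)$, by Lemma A.1(iii). For $t=(4LC)^{-1/\gamma}$,
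$$\rho_h(\ell_\pm\le t\,\nu_h[\ell_\pm])\le CLt^\gamma=1/4.$$
So $\mathbb V_hf\ge tS/(32L^2\Gamma)$ with $\rho_h$-probability at least $1/2$. This proves (2).

Let $b_h$ be the standard deviation of $V_h(s_h)$ under $\pi$. Then $\operatorname{Var}_{\rho_h}(\mathbb P_hV_{h+1})=b_{h+1}^2-D_h$. Since $V_h$ is a conditional mean of $r_h+\mathbb P_hV_{h+1}$,
$$b_h\le\tfrac12+\sqrt{b_{h+1}^2-D_h}.$$
By (2), $D_h\ge b_{h+1}^2/T_0$, so $b_h\le\frac12+(1-\frac1{2T_0})b_{h+1}$. Backward induction gives $b_h\le T_0$, and trivially $b_h\le H$.

Squaring the displayed inequality gives $D_h\le\frac14+b_{h+1}+b_{h+1}^2-b_h^2$. Summing over $h$ proves the bound on $\sum_hD_h$. The bound on $\sum_hS_h$ follows because $S_h\le\min\{T_0D_h,H^2\}$. ∎

## C Proof of the Error Bounds

### C.1 Error Decomposition

Step 3 of Algorithm 1 ensures $\hat\nu_h[w_hu]=\hat\rho_h[u]$ for all $u\in\mathcal L$. Taking $u=Q_h$ and telescoping gives
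$$\tilde v-v^\pi=\sum_h\frac1K\sum_kw_{k,h}\big(r_{k,h}+V_{h+1}(s_{k,h+1})-Q_h(x_{k,h})\big).\tag{3}$$
Similarly, for bounded $g$ and $G_h(s)=\mathbb E_\pi[g(x_j)\mid s_h=s]$,
$$\hat\rho_j[g]-\rho_j[g]=\sum_{h<j}\frac1K\sum_kw_{k,h}\big(G_{h+1}(s_{k,h+1})-\mathbb P_hG_{h+1}(x_{k,h})\big).\tag{4}$$
The weights $w_h$ depend only on the trajectories up to $x_{\cdot,h}$. Given these, the terms of stage $h$ are independent across $k$ and have mean zero.

Let $z_j=\Sigma_j^{-1/2}\phi$. At stage $j$ we use $g=z_j$ for part (a), and $g=z_jz_j^\top$ with the Frobenius norm for part (b). Define the following elements of $\mathcal L_+$:
$$\ell_{h,j}=\mathbb P_h\big\|G_{h+1}-\nu_h\mathbb P_h[G_{h+1}]\big\|^2,\qquad\ell_h=\mathbb P_h\big(V_{h+1}-\nu_h\mathbb P_h[V_{h+1}]\big)^2 .$$
They dominate the conditional variances of $G_{h+1}$ (summed over coordinates) and of $V_{h+1}$. Also $\nu_h[\ell_h]=S_h$.

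Put $\Xi=\max_j\sum_{h<j}\nu_h[\ell_{h,j}]$. Apply (2) to each coordinate of $G_{h+1}$. Under $\pi$, the variables $G_{h+1}(s_{h+1})-\mathbb P_hG_{h+1}(x_h)$ are orthogonal martingale increments of $g(x_j)$. Therefore
$$\Xi\le T_0\max_j\rho_j[\|g\|^2].\tag{5}$$
By Lemma A.1(iii), $\rho_j[\|g\|^2]$ is at most $d\Gamma^2$ in part (a) and $d^2\Gamma^4$ in part (b).

### C.2 The Good Event

Let $\mathcal G_h$ be the event that $\hat\Sigma_h\succeq\Sigma_h/2$ and that $\max_k\ell(x_{k,h})\le B\nu_h[\ell]$ for $\ell=\ell_h$ and for every $\ell=\ell_{h,j}$ with $j>h$. By Lemma A.1(ii) with $p=4\log(edKH)$, the second requirement fails at some stage with probability at most $1/(2K^2H^2)$.

For the first requirement, truncate $z_h$ at $\|z_h\|^2\le R_0=4096L^4d$. By Cauchy–Schwarz and Markov's inequality, this removes at most $16L^2\sqrt{d/R_0}=1/4$ of the second moment in each direction.

The matrix Chernoff bound [20] concerns independent matrices $0\preceq X_k\preceq R_0I$ with $\mu=\lambda_{\min}(\sum_k\mathbb EX_k)$. It states that $\lambda_{\min}(\sum_kX_k)\le(1-\delta)\mu$ has probability at most $de^{-\delta^2\mu/(2R_0)}$. With $\delta=1/3$, it shows that $\hat\Sigma_h\succeq\Sigma_h/2$ fails with probability at most $de^{-K/(24R_0)}$.

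Each sample-size condition in Theorem 4.4 implies $K\gtrsim dB$, since $R\ge d$. Hence all $\mathcal G_h$ hold with probability at least $1-1/(K^2H^2)$. The complement contributes at most $K^{-2}$ to the mean squared error.

Let $I_h$ indicate $\mathcal G_1\cap\dots\cap\mathcal G_h$, and put $a_h=\mathbb E[I_h\hat\nu_h[w_h^2]]$. Multiply the stage-$h$ terms of (3) and (4) by $I_h$. They remain martingale differences, and the sums are unchanged when $I_H=1$ and $I_j=1$ respectively. Thus
$$\mathbb E\big[I_j\|\hat\rho_j[g]-\rho_j[g]\|^2\big]\le\frac{B\,\Xi}K\max_{h<j}a_h,\tag{6}$$
$$\mathbb E(\hat v-v^\pi)^2\le\frac1K\sum_h\Big(\sigma_r^2a_h+\mathbb E\big[I_h\hat\nu_h[w_h^2\,\mathbb V_hV_{h+1}]\big]\Big)+\frac1{K^2}.\tag{7}$$

### C.3 Proof of Theorem 4.4(a)

Here $\hat\nu_j[w_j^2]=\|\hat{\mathbf v}_j\|^2_{\hat\Sigma_j^{-1}}$. By (6),
$$a_j\le4\|\mathbf v_j\|^2_{\Sigma_j^{-1}}+\frac{4B\,\Xi}K\max_{h<j}a_h .$$
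Let $W=\max_h\|\mathbf v_h\|^2_{\Sigma_h^{-1}}$. We have $\|\mathbf v_j\|_{\Sigma_j^{-1}}\ge1$, because $\langle\mathbf v_j,\mathbf e\rangle=\|\mathbf e\|_{\Sigma_j}=1$. So if $K\ge8B\,\Xi W$, induction gives $a_j\le8\|\mathbf v_j\|^2_{\Sigma_j^{-1}}$ for all $j$.

Under Assumption 2.3, (5) gives $\Xi W\le dT_0\Gamma^4$. Without it, $\Xi\le HR$ and $W\le R$. Either hypothesis on $K$ therefore suffices.

On $\mathcal G_h$ we have $\mathbb V_hV_{h+1}\le BS_h$ at every sample, so (7) gives the inequality. The rate follows from Theorem 4.3 and $W\le\Gamma^2$. ∎

### C.4 Proof of Theorem 4.4(b)

Put $M_h=\rho_h[\phi\phi^\top]$ and $N_h=\hat\nu_h[\omega_h\phi\phi^\top]$. Let $N_h^*$ be the same matrix as $N_h$, formed with the feasible weights $(d\rho_h/d\nu_h)(x_{k,h})$. Define
$$\Delta_h=\|N_h^*-M_h\|_h+2\|\hat M_h-M_h\|_h .$$
By optimality of $\omega_h$, both $\|N_h-\hat M_h\|_h$ and $\|N_h-M_h\|_h$ are at most $\Delta_h$. Since $\hat{\mathbf v}_h=\hat M_h\mathbf e$ and $\mathbf e^\top\hat\Sigma_h\mathbf e=1$, we obtain, for all $u,u'\in\mathcal L$,
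$$\hat\nu_h[(w_h-\omega_h)^2]\le\Delta_h^2,\qquad\big|\hat\nu_h[\omega_huu']-\rho_h[uu']\big|\le\Delta_h\sqrt{\hat\nu_h[u^2]\,\hat\nu_h[u'^2]}.\tag{8}$$
Taking $u=u'=1$ gives $\hat\nu_h[w_h^2]\le2C(1+\Delta_h)+2\Delta_h^2$.

We show by induction on $h$ that
$$\mathbb E[I_h\Delta_h^2]\le(BT_0)^{-2},\qquad a_h\le6C.\tag{9}$$
On $\mathcal G_h$ we have $\|A\|_h\le2\|\Sigma_h^{-1/2}A\Sigma_h^{-1/2}\|_F$. The matrix $N_h^*$ is an i.i.d. average with mean $M_h$, so
$$\mathbb E\big\|\Sigma_h^{-1/2}(N_h^*-M_h)\Sigma_h^{-1/2}\big\|_F^2\le\frac CK\rho_h[\|z_h\|^4]\le\frac{Cd^2\Gamma^4}K.$$
Combining this with (5), (6) and the induction hypothesis gives
$$\mathbb E[I_h\Delta_h^2]\le\frac{Cd^2\Gamma^4(8+192BT_0)}K\le(BT_0)^{-2}.$$
Then $a_h\le4C+2\le6C$, which proves (9).

Now write $\mathbb V_hV_{h+1}=\ell_h\cdot1-m_h^2$, where $m_h=\mathbb P_hV_{h+1}-\nu_h\mathbb P_h[V_{h+1}]\in\mathcal L$. On $\mathcal G_h$ we have $m_h^2\le\ell_h\le BS_h$ at every sample. By (8),
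$$\hat\nu_h[w_h^2\,\mathbb V_hV_{h+1}]\le2C(D_h+2BS_h\Delta_h)+2BS_h\Delta_h^2 .$$
Multiply by $I_h$ and take expectations. By (9) and $S_h\le T_0D_h$, the result is at most $8CD_h$. Substituting into (7) and applying Theorem 4.3 completes the proof. ∎

## D Proofs of the Lower Bounds

We use Le Cam's bound [21] in the following form. If two data laws have Kullback–Leibler divergence at most $1/4$ and their values differ by $\Delta$, then every estimator has mean squared error at least $\Delta^2/16$ under one of them.

### D.1 Proof of Lemma 5.1

Under $\nu_h$ we have $\mathbb Ea=0$ and $\mathbb Ea^2\ge1/3$. Hence $\|u\|_\infty\le2\|u\|_2$ for $u\in\mathcal L$, which gives Assumption 2.2(a). Every $\ell\in\mathcal L_+$ with mean one satisfies $\ell\ge1-|a|=Z$, which gives (b). Each state has behavior probability at least $1/4$, and $d\pi/d\bar\pi\le2\tau^\beta$. So $\rho_h\le8\tau^\beta\nu_h$.

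Let $\zeta=\mathbb E(1-Z')\ge1-1/(2\tau)$ and $\lambda=(1-\eta)\zeta\ge1-3/(2\tau)$. Under $\pi$ we have $\mathbb E[a_h|s_h]=\zeta s_h$ and $\mathbb E[s_{h+1}|s_h]=\lambda s_h+\epsilon$. This gives the stated formulas, with
$$g_h=\frac\zeta2\sum_{i=0}^{H-h-1}\lambda^i.$$
Since $\lambda^i\ge1/2$ for $i\le\tau/3$,
$$\sum_hg_h\ge\frac18\sum_{n=1}^{H-1}\min\Big\{n,\frac\tau3\Big\}\ge\frac18\sum_{n=1}^{H-1}\frac{n\tau}{3H}\ge\frac{H\tau}{96}.\qquad∎$$

### D.2 The Variance of FQI and Tightness of Theorem 4.1

Take $\epsilon=0$. By symmetry, $\mathbf v_h=(1,0)$ and both $\Sigma_h$ and $\Lambda_h$ are diagonal. Thus $\phi^\top\Sigma_h^{-1}\mathbf v_h=1$.

For $U=0$, the law of large numbers gives $\hat\Sigma_h\to\Sigma_h$ and, by induction on $h$, $\hat{\mathbf v}_h\to\mathbf v_h$. Apply the central limit theorem and Slutsky's lemma to (3). They show that $\sqrt K(\hat v-v^\pi)$ is asymptotically centered normal, with variance
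$$\sum_h\nu_h[\mathbb V_hV_{h+1}]\ge\sum_hg_h^2\,\mathbb EZ\ge\frac\gamma2\cdot\frac{H\tau^2}{96^2}.\tag{10}$$
Here we used $\mathbb V_hV_{h+1}=g_h^2(1-(1-\eta)^2a^2)\ge g_h^2Z$ and Cauchy–Schwarz. The left side of (10) is a lower bound for $\mathcal V_{\rm FQI}$. By Fatou's lemma, it is also a lower bound for $\liminf_K K\,\mathbb E(\hat v-v^\pi)^2$.

Now take $\beta=\gamma$, $\tau=H$ and $\eta=0$. Then $\sigma_h^2\le2+2H^2Z$, so
$$\|\mathbf v_h\|^2_{\Lambda_h^{-1}}=\frac1{\nu_h[\sigma_h^{-2}]}\le\frac4{\Pr(Z\le H^{-2})}=4H^{2\gamma}.$$
Hence $\mathcal V_{\rm VA}\le4H^{1+2\gamma}$, whereas $\mathcal V_{\rm FQI}\gtrsim H^3$ by (10). ∎

### D.3 Proof of Theorem 4.5

Take $\tau=\min\{H,(C/8)^{1/\gamma}\}$, so that $T\lesssim\tau\le T$, and take $\eta=1/\tau$. Choose $\beta\in[\gamma,1]$ with $\tau^\beta=\min\{\tau,C/8\}$. By Lemma 5.1, Assumptions 2.1–2.3 hold.

Compare the instance with $\epsilon=0$ to the one with
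$$\epsilon^2=\frac1{4KH\tau^{1-\beta}\log(e\tau)}.$$
Since $K\ge\tau^\beta$ and $H\ge\tau$, we have $\epsilon\le\eta/2$, as required.

At action $a$, the $\chi^2$-divergence between the two transitions is
$$\frac{\epsilon^2}{1-(1-\eta)^2a^2}\le\frac{\epsilon^2}{\max\{\eta,Z\}}.$$
Also $\mathbb E[1/\max\{\eta,Z\}]\le\tau^{1-\beta}\log(e\tau)$. By the chain rule, the data laws have divergence at most $1/4$. Their values differ by at least $\epsilon H\tau/96$, so the risk is at least a constant times $H\tau^{1+\beta}/(K\log(e\tau))$. This proves the first claim, and (10) proves the second. ∎

### D.4 Proof of Theorem 4.7

Let $\bar P_h=\nu_h\mathbb P_h$. Since $\mu_h(\cdot)=\Sigma_h^{-1}\int\phi(x)\mathbb P_h(\cdot|x)\,\nu_h(dx)$, the measure $\mu_h$ has a density with respect to $\bar P_h$. Thus $\mathbb P_h(dy|x)=\ell_y(x)\bar P_h(dy)$ with $\ell_y\in\mathcal L$. For almost every $y$ we have $\nu_h[\ell_y]=1$ and, by separability of the feature set, $\ell_y\in\mathcal L_+$.

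Put $u_h=\phi^\top\Sigma_h^{-1}\mathbf v_h$, $f_h=V_{h+1}-\bar P_h[V_{h+1}]$ and $\eta=2\epsilon\max_h\|u_h\|_\infty\|f_h\|_\infty$. Define $M^\pm$ by the transition densities
$$p_h^\pm(y|x)=(1-\eta)\ell_y(x)+\eta\pm\epsilon u_h(x)f_h(y)$$
with respect to $\bar P_h$. They are linear in $\phi$ and integrate to one. For $\eta\le1/2$ they are at least $(\ell_y+\eta)/2$.

The sum of the last two terms lies in $[\eta/2,3\eta/2]$. By induction, the behavior occupancies of $M^\pm$ therefore satisfy
$$(1-\eta)^H\nu_h\le\nu_h^\pm\le(1+2\eta)^H\nu_h.$$
For small $\epsilon$ they are within a factor of two of $\nu_h$. The chain rule and Lemma A.1(iv) then bound the divergence between the data laws by
$$16K\epsilon^2\sum_h\int f_h(y)^2\,\nu_h\Big[\frac{u_h^2}{\eta+\ell_y}\Big]\bar P_h(dy)\lesssim K\epsilon^2\,\mathcal V_\star\log^3(e/\eta).$$
Take $\epsilon^2=c/(K\mathcal V_\star\log^3K)$, with $c$ small and depending only on $L$. For large $K$ the divergence is at most $1/4$.

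The value is a polynomial in $(\eta,\epsilon)$. At the origin, its derivative in $\epsilon$ is
$$\sum_h\rho_h[u_h]\,\bar P_h[f_hV_{h+1}]=\mathcal V_\star.$$
Hence the two values differ by $2\epsilon\mathcal V_\star+O(\epsilon^2)$. Le Cam's bound proves the first claim.

By the change of measure in Appendix A.1, $M^\pm$ satisfy Assumption 2.2 with constant $4L$. Their values of $R$ are at most $2R$, and their values of $\mathcal V_\star$ converge to that of $M$. The last sentence of Theorem 4.4(a) now gives the second claim. ∎
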